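# Plasticity speed and synaptic strength bound the input needed to prevent bursts in branching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isolated neural cultures burst, whereas cortex fires continuously. Zierenberg, Wilting and Priesemann traced this difference to external input, using one homeostatic rule in an excitatory branching network. We ask how far the input can be reduced in this model by any other rule, topology or stimulation protocol. We assume that no synapse is stronger than $J$, and that the logarithm of each synaptic strength rises by at most $v_+$ and falls by at most $v_-$ per time step. We prove that in every stationary state the ratio of input rate to spike rate obeys
$$h/r\ \ge\ C^{-1}B^{-2}\exp[-C(B\sqrt v+JB^2)].$$
Here $v=v_++v_-$, the constant $C$ is absolute, and the burst height $B$ is the mean population activity at the time of a spike. Explicit networks show that the power $B^{-2}$ and both terms in the exponent are needed. For $v\to0$ at fixed $v_-/v_+$, with $B\sqrt v\gg\ln(1/v)$ and $JB\ll\sqrt v$, we determine the exponent exactly: the smallest possible $h/r$ is $\exp[-(\sqrt{8/\pi}+o(1))B\sqrt v]$. For fully connected networks with a common synaptic strength, the same law holds with $v_+$ in place of $v$.

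## I. Introduction

Cultured neurons tend to fire in population bursts separated by silence [1], while the cortex of an awake animal is continuously active [2]. Zierenberg, Wilting and Priesemann [3] explained this contrast by the amount of external input. In their branching network, homeostatic synaptic scaling [4] holds each neuron at a target rate $r$. For slow homeostasis, an input rate $h$ sets the branching parameter to $m=1-h/r$, and bursts appear as $h$ is lowered. They predicted that stimulating a culture at about 1% of its spike rate would remove the bursts.

That analysis treats one linear rule, three random topologies and uncorrelated input. Its authors expected the qualitative picture to extend to other graphs and to correlated input. It is less clear that it extends to other rules. A rule that strengthens synapses just as activity begins to fade might keep a network active with hardly any input. So might closed-loop stimulation, which suppresses bursts in experiments [5].

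Earlier work approaches this question from two sides. Studies of neural self-organization analyze particular mechanisms, including synaptic depression [6], homeostasis with a filtered activity sensor [7], and combined adaptation of synapses, gains and thresholds under input [8]; see [9,10] for reviews. Studies of biochemical control give bounds for whole classes of feedback, but these bounds arise from limited information or from noise in the controller [11–14]. Related work optimizes noisy, delayed and saturating controllers of a linear system [15], or delays extinction with controls that can be reset instantly [16,17]. We know of no earlier bound on the required input that covers all plasticity rules of a given speed.

Here we give the rule perfect information and unlimited memory. We restrict only how strong a synapse can be and how fast it can change. This has three consequences.

1. Every stationary branching network obeys a lower bound on its input in terms of its burst height. The bound does not depend on network size, wiring or stimulation protocol.
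2. For slow plasticity and weak synapses, the input fraction of the mean-field solution of [3] can be improved from order $1/B$ to order $1/B^2$, and no further.
3. When plasticity is fast compared with $1/B^2$, continuous activity is possible with exponentially small input. For weak synapses we find the optimal exponent, in the limit specified in Eq. (4), and a rule that attains it.

## II. Observables

Let $A_t$ be the number of spikes and $I_t$ the number of external stimuli in time step $t$. For $N$ neurons and a step $\Delta t$, their means are $a=\langle A\rangle=Nr\Delta t$ and $H=\langle I\rangle=Nh\Delta t$. We define the *input fraction* and the *burst height* as
$$\gamma=\frac Ha=\frac hr,\qquad B=\frac{\langle A^2\rangle}{\langle A\rangle}=a\,(1+\mathrm{CV}^2),\tag{1}$$
where CV is the coefficient of variation of $A_t$. Since $A_t$ is an integer, $B\ge1$. If activity alternates between silence and plateaus of equal height, $B$ is that height. Continuous activity has $B$ comparable to $a$, and bursting has $B\gg a$.

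The mean-field solution of [3] is our benchmark. A Poisson branching process with $m=1-\gamma$ has variance $a/(1-m^2)$, so that
$$B=a+\frac1{\gamma(2-\gamma)}.\tag{2}$$
It therefore needs $\gamma\ge1/(2B)$.

## III. Model

### A. Branching network

Each of $N$ excitatory neurons has a state $s_{i,t}\in\{0,1\}$, and $A_t=\sum_is_{i,t}$. The synapse from $i$ to $j$ has strength $w_{ij,t}\ge0$, and self-connections are allowed. We write $\mathcal F_t$ for the entire history up to time $t$, including the current strengths.

Given $\mathcal F_t$, each spiking neuron $i$ transmits to each neuron $j$ independently with probability $1-e^{-w_{ij,t}}$. A neuron spikes at time $t+1$ exactly when it receives a transmission or an external stimulus. This is the network of [3], with the transmission probability written in exponential form. It includes coalescence, the merging of simultaneous activations into one spike [18].

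The stimuli may be correlated in space and time and may depend on the activity. By *Poisson input* we mean that every neuron is stimulated independently with the same probability in each step. Throughout, we assume that $(s_t,w_t,I_t)$ is stationary with $a>0$.

### B. Plasticity

The strengths may depend on the history in any way. We call a network *admissible* if, at all times,
$$w_{ij,t}\le J,\qquad e^{-v_-}w_{ij,t}\le w_{ij,t+1}\le e^{v_+}w_{ij,t}.\tag{3}$$
We call $v_+$ the speed of potentiation, $v_-$ the speed of depression, and $v=v_++v_-$ the plasticity speed. A network with constant strengths is *frozen*.

For example, the multiplicative form of the rule of [3] is
$$\Delta\ln w_{ij,t}=(r\Delta t-s_{j,t})\,\Delta t/\tau',$$
where $\tau'$ is their effective homeostatic timescale. With the strengths capped at $J$, it has $v=\Delta t/\tau'$. Their additive local rule satisfies a speed limit of this form as long as the scaling factors stay bounded away from zero. Their additive network-level rule is covered by Theorem 2 without that proviso.

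Our exact asymptotics concern the *plasticity-dominated limit*
$$v\to0,\qquad \frac{B\sqrt v}{\ln(1/v)}\to\infty,\qquad \frac{JB}{\sqrt v}\to0,\tag{4}$$
with $v_-/v_+\in(0,\infty)$ fixed. In this limit, fixed powers of $B$ and $1/v$ are $e^{o(B\sqrt v)}$.

## IV. Results

The results have a simple interpretation. Every avalanche that dies was started by a stimulus, so the input rate is at least the rate of extinctions. Without feedback, a critical avalanche of height $B$ dies within about $B$ steps. Plasticity needs about $1/\sqrt v$ steps to change the activity by a constant factor, and coalescence needs at least about $1/(JB)$ steps. Either mechanism protects an avalanche only if it acts in fewer than $B$ steps. This identifies $B\sqrt v$ and $JB^2$ as the relevant parameters.

### A. Lower bound for arbitrary networks

For an integer $T\ge1$, let
$$W_T(v)=\sum_{t=1}^Te^{-vt(t-1)/2}.$$

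**Theorem 1.** *For every admissible network, every integer $T\ge1$ and every $0<\beta<1$,*
$$\gamma\ \ge\ \frac{(1-\beta^2)^2}{BT}\exp\left[-\frac{(1+JB/\beta^2)^T}{1-\beta^2}\left(\frac{2B}{(1-\beta)W_T(v)}+\beta\right)\right].\tag{5}$$
*Consequently, there is an absolute constant $C$ such that*
$$\gamma\ \ge\ \frac1{CB^2}\exp\left[-C\left(B\sqrt v+JB^2\right)\right],\tag{6}$$
*and in the limit (4),*
$$\gamma\ \ge\ \exp\left[-\left(\sqrt{8/\pi}+o(1)\right)B\sqrt v\right].\tag{7}$$

The proof has two parts. We first bound the extinction probability by that of a process in which all synapses potentiate at full speed (Appendix A). In a general graph, that process could be well protected by rarely used pathways of high gain. We therefore show that it can be well protected only if the real network is about to be highly active, even if the real synapses are depressed at full speed (Appendix B).

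### B. Fully connected networks

When all synapses share one strength, the speed of depression drops out.

**Theorem 2.** *Let $w_{ij,t}=m_t/N$ for all $i,j$. In place of (3), assume only that $m_{t+1}\le m_t+v_+$ at all times, or that $m_{t+1}\le e^{v_+}m_t$ at all times. For every integer $T\ge1$ and every $\epsilon$ with $4TB/N\le\epsilon<1/2$,*
$$\gamma\ \ge\ \frac{\epsilon^2}{16BT^3}\exp\left[-\frac{2B}{(1-2\epsilon)W_T(v_+)}\right].\tag{8}$$
*For admissible networks of this form, (7) holds in the limit (4) with $v_+$ in place of $v$.*

The proof is in Appendix C. Inequality (8) allows arbitrarily fast depression. It covers the network-level rule $\Delta m_t=(r\Delta t-A_t/N)\Delta t/\tau'$ of [3], for which $v_+=r\Delta t^2/\tau'$.

### C. Frozen networks

The factors $B^{-2}$ and $e^{-CJB^2}$ in (6) are already needed without plasticity.

**Theorem 3.**

*(a) For every $J>0$ and every integer $b\ge1$, there is a frozen feed-forward network with strengths at most $J$ and Poisson input such that*
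$$b/2\le a\le B\le4b,\qquad\gamma\le3/b^2.$$

*(b) Let the integer $b\to\infty$, with $Jb\le1/4$ and $Jb^2/\ln b\to\infty$. Then there is eventually a frozen, fully connected network with strengths at most $J$ and Poisson input such that*
$$b/3\le a\le B\le17b,\qquad\gamma\le e^{-Jb^2/3}.$$

Both parts are proved in Appendix D. Part (a) shows that (6) is sharp up to a constant factor whenever $B\sqrt v+JB^2$ is bounded. Its network amplifies one stimulus to about $b$ spikes and passes them down $b$ layers, as in a synfire chain [19]. Part (b) is a version of the known metastability of logistic epidemics [20], included to show that the coalescence term has the right order.

### D. An optimal plasticity rule

Consider a fully connected network with branching parameter $e^{\mu_t}$ and target activity $b$. Let $d_t$ be the number of steps since the activity was last at least $b$, so that $d_t=0$ when $A_t\ge b$. We set
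$$\mu_t=\nu_t-\epsilon\sqrt u,\qquad \nu_t=\max\big\{u\min(d_t,L_2),\ \nu_{t-1}-\delta u\big\},\tag{9}$$
where $L_2=\lceil M/\sqrt u\rceil$, $\epsilon$ is small and $M$ is large. Above target, the network relaxes at speed $\delta u$ to a slightly subcritical state. Below target, a floor that rises at speed $u$ pushes the branching parameter up.

A fully connected network can run this rule with $u=v_+$. A ring of layers, around which the activity travels, can run it faster. The synapses ahead of the activity are kept too strong and are depressed steadily, so that they reach the desired value just when they are used. Interrupting this depression then acts as additional potentiation.

**Theorem 4.** *Take the limit (4) with an integer $b$ in place of $B$. There are admissible networks, in which all neurons have the same rate, such that $a/b\to1$, $B/b\to1$ and*
$$\gamma\ \le\ \exp\left[-\left(\sqrt{8/\pi}-o(1)\right)b\sqrt{v_{\rm eff}}\right].$$
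*One can take $v_{\rm eff}=v_+$ for a fully connected network with Poisson input, and $v_{\rm eff}=v_++v_-$ for a ring whose layers receive Poisson input in turn.*

The proof is in Appendix E. Neither construction uses closed-loop stimulation. Both have $\mathrm{CV}\to0$, so their activity is continuous.

Let $\gamma_{\min}$ be the infimum of $\gamma$ over admissible networks with burst height at most $B$. The bounds (5) and (8) decrease with $B$. Hence Theorems 1, 2 and 4 give, in the limit (4),
$$-\ln\gamma_{\min}\ \sim\ \sqrt{\frac8\pi}\,B\times\begin{cases}\sqrt{v_++v_-}&\text{over all networks,}\\[2pt] \sqrt{v_+}&\text{over networks with } w_{ij,t}=m_t/N.\end{cases}\tag{10}$$

### E. Orders of magnitude

The values $N=10^4$, $r=1$ Hz and $\Delta t=1$ ms of [3] give $a=10$. Requiring $\mathrm{CV}\le1$ means $B\le20$, for which the mean-field solution (2) needs $\gamma\approx0.05$.

Letting $J\to0$ and then $\beta\to0$ turns the right side of (5) into $e^{-2B/W_T(v)}/(BT)$. At $B=20$ this is $4.6\times10^{-4}$ for $v=0$ and $T=40$. It is $3.6\times10^{-4}$ for $v=10^{-3}$ and $T=30$. In this weak-synapse limit, even plasticity on a timescale of one second barely lowers the bound.

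Exponential savings from plasticity require $B\sqrt v\gg1$. Synapses that change by a factor of order one in $10^3$ s have $v\approx10^{-6}$. For continuous activity at 1 Hz, such savings therefore begin only beyond about $10^6$ neurons.

## V. Discussion

The link between weak input and bursts found in [3] does not depend on their particular rule or wiring. For slow plasticity and weak synapses, continuous activity requires an input fraction of order at least $(Nr\Delta t)^{-2}$. This holds even for rules that see the whole network and for stimulation that reacts to it.

There is nevertheless room for improvement over the mean-field solution. Suitable wiring lowers the input fraction from order $1/B$ to order $1/B^2$, and sufficiently fast plasticity lowers it exponentially. In the limit (4), the only effect of topology on the exponent is to make the speed of depression useful.

The constructions show what is possible and are not proposed as biological mechanisms. Rule (9) reads the population activity and knows the location of the critical point. The chain of Theorem 3(a) has unequal firing rates. Whether a local rule can attain (10) is open.

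Our bounds do not match everywhere. When $B\sqrt v+JB^2$ is large but at most of order $\ln B$, they determine $\gamma_{\min}$ only up to a power of $B$. We have also not found the sharp constant of the coalescence term.

Finally, the model has no inhibition, no integration over several time steps, and a single transmission delay. Short-term plasticity enters only through a large $v$. A stationary network with less input than (5) permits must rely on some ingredient outside these assumptions.

## Appendix A: Counting extinctions

Let $Q$ be the stationary law weighted by $A_0/a$. It describes the network as seen from a typical spike. By stationarity and the Cauchy–Schwarz inequality,
$$\mathbb E_QA_t=\langle A_0A_t\rangle/a\le B\qquad(t\ge0).\tag{A1}$$

Fix $T$. Suppose the speed limit gives an envelope $w_{ij,t}\le\bar w_{ij,t}$ for $0\le t<T$, where $\bar w$ is a function of the strengths at time 0. Define, backwards in time,
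$$\phi_{i,T}=1,\qquad\theta_{i,t}=\sum_j\bar w_{ij,t}\,\phi_{j,t+1},\qquad\phi_{i,t}=1-e^{-\theta_{i,t}},\tag{A2}$$
and put $Z=\sum_is_{i,0}\theta_{i,0}$. This is the usual recursion for the survival probabilities of a Poisson branching process [21].

**Lemma 1.** $\mathbb E_Q[e^{-Z}/A_0]\le\gamma T$.

*Proof.* Let $D_0$ be the set of neurons spiking at time 0. Let $D_{t+1}$ be the set of neurons that receive a transmission from $D_t$. Put
$$X_t=\prod_{i\in D_t}(1-\phi_{i,t}),\qquad\lambda_j=\sum_{i\in D_t}w_{ij,t}.$$
Convexity gives $1-\phi+\phi e^{-\lambda}\ge e^{-\lambda\phi}$. Therefore
$$\mathbb E[X_{t+1}\mid\mathcal F_t]=\prod_j\left[1-(1-e^{-\lambda_j})\phi_{j,t+1}\right]\ge e^{-\sum_j\lambda_j\phi_{j,t+1}}\ge X_t.$$
Since $X_0=e^{-Z}$ and $X_T=\mathbf 1\{D_T=\emptyset\}$, we obtain $\mathbb P(D_T=\emptyset\mid\mathcal F_0)\ge e^{-Z}$.

Now give each spike after time 0 that received a transmission one parent, namely the transmitter of lowest index. This arranges the spikes in trees. Every root is a spike at time 0 or a stimulated spike. If $A_0>0$ and $D_T=\emptyset$, some tree has its last spike in $[0,T-1]$.

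Apply the same argument from each starting time $0,\dots,n-1$, keeping the trees fixed. Each tree is counted for at most $T$ starting times, and every counted tree has its root before time $n$. By stationarity,
$$n\,\mathbb E\big[\mathbf 1\{A_0>0\}e^{-Z}\big]\le T(N+nH).$$
Divide by $na$ and let $n\to\infty$. ∎

## Appendix B: Proof of Theorem 1

Take $\bar w_{ij,t}=e^{v_+t}w_{ij,0}$, and write
$$g_t=e^{vt(t-1)/2},\qquad W=W_T(v),\qquad c_t=\frac2{W^2g_t},\qquad R_t=\prod_{k=0}^{t-1}(1+JA_k).$$
Note that $\sum_{t=1}^Tc_t=2/W$.

**Lemma 2.** *For $R\ge1$ and $0<\beta<1$,*
$$\mathbb E\left[\mathbf 1\{R_T\le R\}\exp\Big(\frac{\beta Z}R-\frac\beta{1-\beta}\sum_{t=1}^Tc_tA_t\Big)\,\Big|\,\mathcal F_0\right]\le1.$$

*Proof.* For $0\le x\le y<1$ and $0\le\phi\le1$, with the convention $0^0=1$, we have
$$(1-\phi)^x\exp\left[-\frac{2(\sqrt y-\sqrt x)^2}{1-y}\right]\le1-y\phi.\tag{B1}$$
To see this, apply the arithmetic–geometric mean inequality with weights $1-x$ and $x$ to $(1-y)+y(1-\phi)$. It gives $1-y\phi\ge e^{-D}(1-\phi)^x$, where
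$$D=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}=\int_x^y\frac{z-x}{z(1-z)}\,dz.$$
Using $z-x\le2\sqrt z(\sqrt z-\sqrt x)$ and $1-z\ge1-y$ in the integral yields $D\le2(\sqrt y-\sqrt x)^2/(1-y)$. This proves (B1).

Next put $\psi_t=W^{-1}\sum_{k=t+1}^T1/g_k$, which decreases from $\psi_0=1$ to $\psi_T=0$. Since $g_{t+1+k}\ge g_{t+1}g_{1+k}$ for $k\ge0$, we have $\psi_t\le1/g_{t+1}$. Define
$$x_t=\beta g_t\psi_t^2\frac{R_t}R,\qquad y_t=x_te^{vt}(1+JA_t)=\beta g_{t+1}\psi_t^2\frac{R_{t+1}}R.$$
Both $y_t$ and $x_{t+1}$ are known at time $t$. On the event $\{R_{t+1}\le R\}$, which is also known at time $t$,
$$x_{t+1}\le y_t\le\beta,\qquad2\left(\sqrt{y_t}-\sqrt{x_{t+1}}\right)^2\le\beta c_{t+1}.$$
On that event, (B1) gives for every $j$
$$f_j:=(1-\phi_{j,t+1})^{x_{t+1}}e^{-\beta c_{t+1}/(1-\beta)}\le1-y_t\phi_{j,t+1}.$$

Neuron $j$ receives a transmission with probability $\pi_j=1-e^{-\lambda_j}$, where now $\lambda_j=\sum_is_{i,t}w_{ij,t}\le JA_t$. Thus $\pi_j\ge\lambda_j/(1+JA_t)$. The speed limit also gives $w_{ij,t}\ge e^{-vt}\bar w_{ij,t}$. Together with (A2), these bounds imply
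$$y_t\sum_j\pi_j\phi_{j,t+1}\ge x_t\sum_is_{i,t}\theta_{i,t}.$$
Since $f_j\le1$, spikes caused by stimuli can only decrease the product of $f_j$ over spiking neurons. Hence
$$\mathbb E\Big[\prod_{j:\,s_{j,t+1}=1}f_j\,\Big|\,\mathcal F_t\Big]\le\prod_j(1-\pi_jy_t\phi_{j,t+1})\le\prod_{i:\,s_{i,t}=1}(1-\phi_{i,t})^{x_t}.$$
It follows that
$$U_t=\mathbf 1\{R_t\le R\}\exp\Big(-\frac\beta{1-\beta}\sum_{k=1}^tc_kA_k\Big)\prod_{i:\,s_{i,t}=1}(1-\phi_{i,t})^{x_t}$$
is a supermartingale for $0\le t\le T$. As $U_0=e^{-\beta Z/R}$ and $x_T=0$, this is the claim. ∎

*Proof of (5).* Take $R=(1+JB/\beta^2)^T$. By the arithmetic–geometric mean inequality, $R_T\le R$ whenever $T^{-1}\sum_{k<T}A_k\le B/\beta^2$. By (A1) and Markov's inequality,
$$p:=Q(R_T\le R)\ge1-\beta^2.$$
Let $\mathbb E_*$ denote expectation under $Q$ conditioned on $\{R_T\le R\}$. Then $\mathbb E_*A_t\le B/p$. The weight $A_0/a$ is known at time 0, so Lemma 2 also holds under $Q$. Jensen's inequality gives
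$$\frac\beta R\,\mathbb E_*Z\le\frac\beta{1-\beta}\,\frac{2B}{pW}+\ln\frac1p.$$
Since $\ln(1/p)\le\beta^2/p$,
$$\mathbb E_*Z\le\frac Rp\left(\frac{2B}{(1-\beta)W}+\beta\right).$$
Finally, Lemma 1 and the joint convexity of $e^{-z}/x$ for $x>0$ give
$$\gamma T\ge p\,\mathbb E_*\big[e^{-Z}/A_0\big]\ge\frac{p^2}B\,e^{-\mathbb E_*Z}.$$
This proves (5).

*Proof of (6).* Take $\beta=1/2$ and $\tau=\min\{B,\,v^{-1/2},\,(JB)^{-1}\}$.

If $\tau\ge1$, choose $T=\lfloor\tau\rfloor$. Then $R\le e^4$, $W\ge Te^{-1/2}$ and $B/T\le2\max\{1,B\sqrt v,JB^2\}$.

If $\tau<1$, choose $T=1$. The exponent in (5) is then $O(B+JB^2)$. Moreover $B\le B\sqrt v+JB^2$, because $v>1$ or $JB>1$.

In both cases $BT\le B^2$, and (6) follows.

*Proof of (7).* Fix $\beta$ and $M$, and take $T=\lceil M/\sqrt v\rceil$. In the limit (4), we have $R\to1$ and $\sqrt v\,W\to\int_0^Me^{-x^2/2}dx$. The prefactor in (5) is $e^{-o(B\sqrt v)}$. Let $\beta\to0$ and $M\to\infty$, and use $2/\sqrt{\pi/2}=\sqrt{8/\pi}$. ∎

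## Appendix C: Proof of Theorem 2

Under either speed limit, $m_t\le\bar m_t:=e^{m_0-1+v_+t}$. Lemma 1 needs only this envelope. Recursion (A2) becomes $\theta_t=\bar m_t\phi_{t+1}$, and $Z=A_0\theta_0$.

Put $g_t=e^{v_+t(t-1)/2}$, $W=W_T(v_+)$ and $W'=\sum_{t=1}^Tt/g_t$, so that $W\le W'\le TW$. We iterate the inequality $1/(1-e^{-\theta})\ge1/\theta+1/2$, a standard step for branching processes in varying environments [22]. This gives
$$\frac2{\theta_0}\ge\sum_{t=1}^T\frac{e^{-(m_0-1)t}}{g_t}\ge F,\qquad F:=\big[W-(m_0-1)W'\big]_+.$$
Hence $ZF\le2A_0$, and $0\le F\le2TW$.

Let $\tilde m=\min\{m_0,1+W/W'\}\le2$, so that $F=W-(\tilde m-1)W'$. We have
$$\mathbb E[A_1\mid\mathcal F_0]\ge N\big(1-e^{-\tilde mA_0/N}\big)\ge\tilde mA_0-4A_0^2/N.$$
Stationarity therefore gives $\mathbb E_Q\tilde m\le1+4B/N$, and so $\mathbb E_QF\ge(1-\epsilon)W$.

Set $z=2B/[(1-2\epsilon)W]$. Then
$$B=\mathbb E_QA_0\ge\frac z2\,\mathbb E_Q[F;\,Z>z]\ge\frac{zW}2\big[1-\epsilon-2T\,Q(Z\le z)\big].$$
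This forces $Q(Z\le z)\ge\epsilon/(2T)$. Markov's inequality gives $Q(A_0>4TB/\epsilon)\le\epsilon/(4T)$. By Lemma 1,
$$\gamma T\ge\frac\epsilon{4T}\cdot\frac\epsilon{4TB}\,e^{-z},$$
which is (8).

Now consider an admissible network in the limit (4). If $NJ\le1/2$, then $m_t\le1/2$, so $a\le a/2+H$ and $\gamma\ge1/2$. Otherwise $B/N\le2JB=o(\sqrt{v_+})$. Apply (8) with $T=\lceil M/\sqrt{v_+}\rceil$, and afterwards let $\epsilon\to0$ and $M\to\infty$. ∎

## Appendix D: Proof of Theorem 3

**1. Feed-forward chain.** Take $bn$ sensor neurons and $b$ layers of $n$ neurons each. Every sensor projects to all of layer 1 with strength $b/n$. Every layer except the last projects to all of the next with strength $1/n$. The strengths are at most $J$ once $n\ge b/J$. Stimulate each of the $N=2bn$ neurons with probability $H/N$.

Let $n\to\infty$ with $b$ and $H$ fixed. The spike count of each group is conditionally binomial and converges to a Poisson count. Because the depth is finite, all moments of $A_t$ stay bounded and converge.

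In the limit, the activity is a Poisson superposition of independent cascades. If $X_k$ denotes the size of generation $k$ of a cascade, then
$$a=H\sum_k\mathbb EX_k,\qquad\operatorname{Var}A=H\sum_k\mathbb EX_k^2.$$
Half of the cascades start at a sensor. These have $X_0=1$ and, for $1\le k\le b$, mean $b$ and second moment $b^2+kb$. The others last at most $b$ generations, with mean 1 and second moment $1+k\le b$.

Thus $\mathbb EX_k^2\le2b\,\mathbb EX_k$, which gives $B\le a+2b$. Also $a\ge Hb^2/2$. Choose $H$ so that the limiting value of $a$ is $b$. In the limit $B\le3b$ and $\gamma\le2/b^2$, so (a) holds for large $n$.

**2. A fully connected pool.** Here and in Appendix E, take $n=\lceil2/J\rceil$ neurons with common strength $e^{\mu_t}/n$, where $e^{\mu_t}\le2$. The strengths are then at most $J$. Stimulate each neuron with probability $H/n$, where $H\le1$. Put $\xi=2b/n\le Jb$, and suppose $\xi\le1/2$.

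Given $\mathcal F_t$, the count $A_{t+1}$ is binomial with mean
$$\Lambda_t=n\pi+(1-\pi)H,\qquad\pi=1-\exp(-e^{\mu_t}A_t/n).$$
This mean increases with $A_t$, and $xe^{-x}\le1-e^{-x}\le x$. Therefore
$$e^{\mu_t-\xi}\min(A_t,b)+H/2\ \le\ \Lambda_t\ \le\ e^{\mu_t}A_t+H.\tag{D1}$$
The conditional variance is at most $\Lambda_t$, and for $\theta\ge0$,
$$\mathbb E\big[e^{-\theta A_{t+1}}\mid\mathcal F_t\big]\le\exp\big[-(1-e^{-\theta})\Lambda_t\big].\tag{D2}$$

**3. Stabilization by coalescence.** For (b), freeze $\mu_t=2\xi$ and take $H=e^{-\xi b/2}$. Since $n\le3/J$, we have $H\le e^{-Jb^2/3}$. Equations (D1) and (D2) with $\theta=\xi$ give, in the stationary state,
$$\langle e^{-\xi A}\rangle\le e^{-\xi H/4}\big(\langle e^{-\xi A}\rangle+e^{-\xi b}\big).$$
Hence $e^{-\xi a}\le\langle e^{-\xi A}\rangle\le(4/\xi)e^{-\xi b/2}$. Because $\xi b/\ln b\to\infty$, eventually $a\ge b/3\ge1$, and so $\gamma\le H$.

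For the burst height, write $m=e^{2\xi}$ and use $1-e^{-x}\le x-x^2/4$ on $[0,2]$. Stationarity gives
$$a\le ma-\frac{m^2\langle A^2\rangle}{4n}+H.$$
Thus $B\le4n(m-1+\gamma)/m^2\le16b+4n\gamma$. Finally $n\gamma\to0$, because eventually $n\le b^2$. ∎

## Appendix E: Proof of Theorem 4

Run rule (9) in the pool of Appendix D2. Fix $\delta>0$, $0<\epsilon<1$ and $M>3\epsilon$, and let $u$ be a fixed positive multiple of $v$. Put
$$K=b\sqrt u,\qquad L_1=\lceil3\epsilon/\sqrt u\rceil.$$
In the limit (4), $\xi=o(\sqrt u)$, and both $\ln b$ and $\ln L_2$ are $o(K)$. Constants below may depend on the fixed parameters.

The increments of $\mu_t$ lie in $[-\delta u,u]$, and $\mu_t=O(\sqrt u)$. The triple $(s_t,\min(d_t,L_2),\nu_t)$ is a Markov chain on a finite set, since $\nu_t$ can be restricted to the nonnegative numbers $iu-j\delta u$ with integers $0\le i\le L_2$ and $j\ge0$. We take a two-sided stationary version. Because $H>0$, the duration $d_t$ is finite almost surely.

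**1. Excursions below target.** Define
$$\Gamma(x)=\frac{x^2}2-\epsilon x,\qquad S(x)=\frac12\int_0^xe^{-\Gamma(z)}\,dz.$$
We claim that for fixed $\vartheta,y>0$, uniformly in $1\le k\le L_2$ and with $x=k\sqrt u$,
$$\mathbb P(d_t=k,\ A_t\le yb)\le\exp\left\{-K\left[\frac\vartheta{e^{-\Gamma(x)}+\vartheta S(x)}-\vartheta y+o(1)\right]\right\}.\tag{E1}$$

To prove this, set
$$\theta_k=\vartheta\sqrt u,\qquad\theta_j=e^{uj-\epsilon\sqrt u-\xi}\big(1-e^{-\theta_{j+1}}\big)\quad(0\le j<k).$$
On $\{d_j=j\}$ we have $\mu_j\ge uj-\epsilon\sqrt u$. Also, $d_{j+1}=j+1$ implies $d_j=j$ and $A_{j+1}<b$. By (D1) and (D2), the process $\mathbf 1\{d_j=j\}e^{-\theta_j\min(A_j,b)}$ is a supermartingale, and its initial value is at most $e^{-\theta_0b}$. The probability in (E1) is therefore at most $e^{\theta_kyb-\theta_0b}$.

All $\theta_j$ are $O(\sqrt u)$. Iterating $1/(1-e^{-\theta})=1/\theta+1/2+O(\theta)$ gives a Riemann sum, and
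$$\sqrt u/\theta_0=e^{-\Gamma(x)}/\vartheta+S(x)+o(1).$$
This proves (E1).

We use (E1) in two ways. For $y=1$ and $k\sqrt u\to x>2\epsilon$, optimizing over $\vartheta$ gives
$$\mathbb P(d_t=k)\le e^{-K[\Phi(x)-o(1)]},\qquad\Phi(x)=\frac{\big(1-e^{-\Gamma(x)/2}\big)^2}{S(x)}>0.\tag{E2}$$
For $y=e^{-\epsilon^2}$, a small fixed $\vartheta$ makes the bracket in (E1) uniformly positive, because $e^{-\Gamma}\le e^{\epsilon^2/2}$ and $S$ is bounded. Summing over $k$ yields
$$\mathbb P\big(d_t\le L_1,\ A_t\le e^{-\epsilon^2}b\big)\to0.\tag{E3}$$

**2. Recovery.** While $d_t\ge L_2$, we have $\mu_t\ge\xi$, so (D1) gives $\Lambda_t\ge A_t+H/2$. A binomial variable of mean $\Lambda$, conditioned to be at least $b$, has mean at most $b+\Lambda$. The mean activity on returning to the target is thus at most $4b$. By optional stopping, the expected return time from any state with $d_t=L_2$ is at most $8b/H$.

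By stationarity, $\mathbb P(d_t=k)$ is nonincreasing in $k$. Hence
$$\mathbb P(d_t\ge L_1)\le L_2\,\mathbb P(d_t=L_1)+\frac{8b}H\,\mathbb P(d_t=L_2).$$
Choose
$$H=e^{-(1-\epsilon)\Phi(M)K}.\tag{E4}$$
Then (E2) gives $\mathbb P(d_t\ge L_1)\le e^{-cK}$ for some $c>0$. Together with (E3),
$$a\ge\big(e^{-\epsilon^2}-o(1)\big)b.\tag{E5}$$

**3. Overshoot.** Define
$$G(\nu)=\exp\sum_{j\ge0}(\nu-j\delta u)_+.$$
This function is increasing and satisfies
$$G(\nu)=e^\nu G\big((\nu-\delta u)_+\big),\qquad0\le\ln G(\nu)\le\nu+\frac{\nu^2}{2\delta u}.$$
In particular $G_*:=G(uL_2)=O(1)$. Put $y_0=bG(uL_1)$ and $f(y)=(y-y_0)_+^2$, and let
$$Y_t=A_tG(\nu_t),\qquad\tilde Y_{t+1}=A_{t+1}G(\nu_t)e^{-\nu_t}.$$

If $\nu_{t+1}=(\nu_t-\delta u)_+$, then $Y_{t+1}=\tilde Y_{t+1}$. Otherwise $A_{t+1}<b$ and $\nu_{t+1}=u\min(d_{t+1},L_2)$. In both cases,
$$f(Y_{t+1})\le f(\tilde Y_{t+1})+G_*^2b^2\,\mathbf 1\{d_{t+1}>L_1\}.$$

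By (D1), $\tilde Y_{t+1}$ has conditional mean at most $e^{-\epsilon\sqrt u}Y_t+G_*$ and conditional variance at most $G_*^2(2A_t+1)$. Eventually $G_*\le(1-e^{-\epsilon\sqrt u})y_0$, because $K\to\infty$. Since $f$ is nondecreasing and $f'$ is 2-Lipschitz,
$$\mathbb E\big[f(\tilde Y_{t+1})\mid\mathcal F_t\big]\le e^{-2\epsilon\sqrt u}f(Y_t)+G_*^2(2A_t+1).$$
Taking stationary averages gives
$$\big(1-e^{-2\epsilon\sqrt u}\big)\langle f(Y)\rangle\le G_*^2\big(2a+1+b^2e^{-cK}\big)=O(a).$$
By (E5), $\langle f(Y)\rangle=O(ab/K)=o(a^2)$. Now $A_t\le y_0+\sqrt{f(Y_t)}$ and $a^2\le\langle A^2\rangle$, so
$$\langle A^2\rangle^{1/2}\le\big(e^{9\epsilon^2/(2\delta)}+o(1)\big)b.\tag{E6}$$

Let $\epsilon\to0$ and $M\to\infty$ sufficiently slowly. Then $\Phi(M)\to\sqrt{8/\pi}$, and (E4)–(E6) give $a/b\to1$, $B/b\to1$ and
$$\gamma\le\exp\big[-\big(\sqrt{8/\pi}-o(1)\big)b\sqrt u\big].$$
Choosing $u=v_+$ and $\delta=v_-/v_+$ proves the fully connected case.

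**4. The ring.** Fix $0<\eta<1$, and set
$$\sigma=(1-\eta)v_-,\qquad u=v_++\sigma,\qquad\delta=\eta v_-/u.$$
Rule (9) keeps $\mu_t$ in an interval $[\mu_-,\mu_+]$. Arrange $\ell\ge2$ layers of $n$ neurons in a ring, with $v_+\ell\ge\mu_+-\mu_-$. Layer $k$ projects to all of the next layer with strength $e^{\omega_{k,t}}/n$. At time $t$, only layer $t\bmod\ell$ is stimulated, and we take the state in which only this layer can be active.

For $t'\equiv k\pmod\ell$ and $t'\le t\le t'+\ell$, define
$$\omega_{k,t}=\min\big\{\mu_+,\ \ \mu_{t'}+v_+(t-t'),\ \ \mu_t+\sigma(t'+\ell-t)\big\}.$$
This uses only the history up to time $t$. It equals $\mu_t$ at both ends of the interval, so the definition is consistent. It also follows that $(A_t,\mu_t)$ has the same law as in the fully connected pool.

Each of the three terms changes per step by an amount in $[-v_-,v_+]$. For the third term, this follows from $-\delta u-\sigma=-v_-$ and $u-\sigma=v_+$. Their minimum obeys the same limits and never exceeds $\mu_+$, so the ring is admissible.

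A uniformly random phase makes the process stationary and gives all neurons the same rate. Steps 1–3 apply for each fixed $\eta$. Letting $\eta\to0$ sufficiently slowly gives $u/v\to1$ and completes the proof. ∎

## References

[1] D. A. Wagenaar, J. Pine and S. M. Potter, BMC Neurosci. **7**, 11 (2006).

[2] J. Wilting and V. Priesemann, Nat. Commun. **9**, 2325 (2018).

[3] J. Zierenberg, J. Wilting and V. Priesemann, *Homeostatic plasticity and external input shape neural network dynamics*, Phys. Rev. X **8**, 031018 (2018); arXiv:1807.01479.

[4] G. G. Turrigiano, K. R. Leslie, N. S. Desai, L. C. Rutherford and S. B. Nelson, Nature **391**, 892 (1998).

[5] D. A. Wagenaar, R. Madhavan, J. Pine and S. M. Potter, J. Neurosci. **25**, 680 (2005).

[6] A. Levina, J. M. Herrmann and T. Geisel, Nat. Phys. **3**, 857 (2007).

[7] D. Harnack, M. Pelko, A. Chaillet, Y. Chitour and M. C. W. van Rossum, PLoS Comput. Biol. **11**, e1004357 (2015).

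[8] G. Menesse, B. Marin, M. Girardi-Schappo and O. Kinouchi, Chaos Solitons Fractals **156**, 111877 (2022).

[9] R. Zeraati, V. Priesemann and A. Levina, *Self-organization toward criticality by synaptic plasticity*, arXiv:2010.07888.

[10] O. Kinouchi, R. Pazzini and M. Copelli, *Mechanisms of self-organized quasicriticality in neuronal networks models*, arXiv:2010.10622.

[11] I. Lestas, G. Vinnicombe and J. Paulsson, Nature **467**, 174 (2010).

[12] Ripsman, Kell and Hilfinger, *Using stationary information flows to prove kinetic uncertainty relations in biochemical control systems*, arXiv:2512.20887.

[13] D. F. Anderson, *Fluctuation impossibility results for stochastic burst networks*, arXiv:2607.20823.

[14] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott, *Passive entropy rate bounds the information required for feedback control*, arXiv:2607.16639.

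[15] G. Tkačik, *Homeostatic control strategies under biophysical constraints*, arXiv:2612.11445.

[16] N. Champagnat and J. Claisse, *On the link between infinite horizon control and quasi-stationary distributions*, arXiv:1607.08046.

[17] S. A. Horiguchi and T. J. Kobayashi, *Optimal control of stochastic reaction networks with entropic control cost and emergence of mode-switching strategies*, arXiv:2409.17488.

[18] J. Zierenberg, J. Wilting, V. Priesemann and A. Levina, Phys. Rev. E **101**, 022301 (2020); arXiv:1905.10402.

[19] M. Abeles, *Corticonics* (Cambridge University Press, 1991).

[20] H. Andersson and B. Djehiche, J. Appl. Probab. **35**, 662 (1998).

[21] T. E. Harris, *The Theory of Branching Processes* (Springer, 1963).

[22] A. Agresti, J. Appl. Probab. **12**, 39 (1975).
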